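# Universal Quantum Speedup for Branch-and-Bound with Pruning and Arbitrary Search Orders, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti, Minssen, Yalovetzky and Pistoia gave a quantum algorithm with $\tilde O(\sqrt Q\,d\log(c_{\max}h_{\max}))$ queries for instances that classical Branch-and-Bound solves by exploring $Q$ nodes of a tree of depth $d$. Here $c_{\max}$ and $h_{\max}$ bound the costs and heuristic values, and the classical algorithm never prunes. We prove the bound $\sqrt Q\,d^{1/2+o(1)}$, optimal up to the $o(1)$, against classical algorithms that may also discard every node no better than the incumbent. It holds for every heuristic that compares nodes by their root paths, monotone or not, and is independent of all numerical ranges. The main tool is a quantum algorithm for selection in an implicit heap. We then show where universal speedup ends. A depth-first run with $p\ge2$ global updates, such as cutting planes or new incumbents, can be reproduced with $\sqrt{pQ}\,d^{1/2+o(1)}\log p$ queries. If the classical algorithm prunes up to its tolerance $\epsilon$, then $\Omega(\sqrt{pQd})$ queries can be necessary, and on some trees of logarithmic depth there is no asymptotic quantum speedup at all.

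## 1 Introduction

Exact solvers for Mixed Integer Programs are built around Branch-and-Bound. The tree of relaxations is usually far too large to traverse. Solvers succeed because a search heuristic finds good solutions early, and those solutions allow most of the tree to be discarded. A quantum algorithm that is quadratically faster than a full traversal may therefore be much slower than the solver.

Chakrabarti, Minssen, Yalovetzky and Pistoia [CMYP22] call a speedup *universal* if it is measured, on every input, against the work that the classical algorithm actually does. They address search heuristics and early termination. This paper determines the optimal exponent of the depth in their theorem and extends the theorem to pruning. Exact pruning costs the quantum algorithm nothing, whereas pruning with a tolerance can remove the speedup entirely.

### 1.1 Classical Branch-and-Bound

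An instance is a finite rooted tree $\mathcal T$ whose root is not a leaf. On the name of a node, the oracle **branch** returns the names of its children and the oracle **cost** returns a real number. The oracles need not reject names that are unreachable from the root. Costs do not decrease from parent to child. The task is to return an *$\epsilon$-optimal leaf*, one whose cost is within $\epsilon\ge0$ of the least leaf cost. As in [CMYP22], we take each node to have at most two ordered children.

**Exploration.** Initially only the root is *active*. Exploring an active node deactivates it, and discovers and activates its children. The *incumbent* value $U$ is the least cost of a discovered leaf, initially $+\infty$. The algorithm stops at a time when every active node has cost at least $U-\epsilon$.

**Pruning.** Under *exact pruning*, an active node of cost at least $U$ may be discarded at any time. Under *$\epsilon$-pruning*, active nodes of cost at least $U-\epsilon$ are discarded. Both rules preserve correctness. Even exact pruning can save an exponential factor: without it, depth-first search traverses every expensive subtree that precedes a cheap active node.

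**Search heuristics.** The *record* of a node consists of its address in the tree and the answers to a fixed constant number of queries at each node of its root path. We include the children of these nodes, their costs, and whether they are leaves. A child's record is obtained from its parent's with $O(1)$ queries. This device is taken from [CMYP22].

A predicate or an order is *local* if it can be evaluated without queries from the records of its arguments and from classical data already at hand.

**Definition 1.1.** A *local heuristic* is a local total order on the nodes. The classical algorithm always explores the least active node.

This includes all Branch-Local heuristics of [CMYP22], with ties broken by address or by any other local rule. A child may rank before its parent. For example, best-bound search with diving gives a preferred child the value $-\infty$ and gives its sibling its cost.

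### 1.2 Discussion of Existing Results

Montanaro [Mon18] introduced quantum backtracking. Faster ways to find a marked node appear in [JW18, AGJ19, AP22], with bounds that do not refer to the run of a search heuristic. Ambainis and Kokainis [AK17] obtained a universal speedup for depth-first search with $\tilde O(\sqrt Q\,d^{3/2})$ queries. Montanaro's Branch-and-Bound algorithm [Mon20] is measured against the number of nodes of cost at most the optimum, so it does not benefit from early termination.

The main theorem of [CMYP22] states the bound

$$\tilde O\!\left(\sqrt Q\,d\,\log(c_{\max}h_{\max})\log^2\frac{\log T}{\delta}\right)\tag{1}$$

for Branch-Local heuristics without pruning. Here $T$ bounds the size of the tree and $\delta$ is the failure probability. With $p$ global cutting planes, their bound is multiplied by $p$. Their tree-search theorem has recently been applied to integer programming [AC26].

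Faster tree search alone does not give our results, because [CMYP22] describes the explored subtree by thresholds on the heuristic value. The natural value for depth-first search has $d$ bits, so bisection loses a factor $d$. For non-monotone heuristics a suitable threshold need not exist. If a child of the root has a larger value than all its descendants, a threshold retains all of those descendants or none.

We use a node as the threshold instead. Finding it is a heap selection problem, studied classically in [KSW86, Fre93, BDHK22].

### 1.3 Contributions of This Work

Throughout, $0<\delta\le1/2$, $d\ge2$, and logarithms are binary. The algorithms in the next three theorems are not given $Q$, $d$ or $p$. With probability at least $1-\delta$, they halt within the stated bound and are correct.

**Branch-and-Bound.** Our main result is the following.

**Theorem 1.2 (Universal Speedup with Pruning).** *Suppose that Branch-and-Bound with a local heuristic and tolerance $\epsilon$, with or without exact pruning, stops after exploring $Q$ nodes, all of depth at most $d$. A quantum algorithm finds an $\epsilon$-optimal leaf using*

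$$\sqrt{Qd}\;2^{O(\sqrt{\log d})}\log(1/\delta)\tag{2}$$

*queries.*

Compared with (1), the exponent of $d$ is halved, and $c_{\max}$, $h_{\max}$ and $T$ disappear. Moreover, $Q$ counts the pruned run and $d$ is only the depth that this run reaches. No power of $\log Q$ is hidden in (2). This matters because $\log Q$ is often comparable to $d$.

**Heuristic Tree Search.** For search, we recover exactly the classical answer.

**Theorem 1.3.** *Let a local predicate mark some nodes. Suppose that a local heuristic reaches its first marked node, or exhausts the tree, after exploring $Q$ nodes of depth at most $d$. A quantum algorithm returns that same node, or reports that there is none, within the bound (2).*

**Branch-and-Cut.** A *depth-first algorithm with global state* holds a stack of nodes and a state, such as an incumbent and a pool of cuts. Each step pops a node, makes $O(1)$ queries, pushes at most two children, and may change the state or halt. The step is determined by the stack, the state and the query answers. As in [CMYP22], the oracles may depend on the state. Each fixed state generates a finite tree.

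**Theorem 1.4.** *Suppose that such an algorithm halts after $Q$ steps, stays within depth $d$, and changes its state $p$ times. A quantum algorithm reproduces its output using*

$$\sqrt{(p+1)Qd}\;2^{O(\sqrt{\log d})}\log\frac{p+1}{\delta}$$

*queries.*

For depth-first search, this improves the linear dependence on $p$ in [CMYP22]. It also covers $\epsilon$-pruning, with the incumbent as the state.

**Lower Bounds.** Neither $\sqrt d$ nor $\sqrt p$ can be removed.

**Theorem 1.5.** *Let $Q,d,p$ be positive integers with $1\le\log Q\le d\le Q$. Consider quantum algorithms that return an $\epsilon$-optimal leaf with probability at least $2/3$.*

*(a) For $\epsilon=0$, some family of trees with $O(Q)$ nodes and depth $O(d)$ requires $\Omega(\sqrt{Qd})$ queries.*

*(b) There is a constant $C$ such that, if $C\log Q\le p\le Q/d$, then for a suitable $\epsilon$ some family of trees of depth $O(d)$, with positive integer costs at most $Q^{O(1)}$, requires $\Omega(\sqrt{pQd})$ queries. On every tree of this family, depth-first search with $\epsilon$-pruning explores $O(Q)$ nodes and improves its incumbent at most $p+2$ times.*

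Taking $d=\lceil\log Q\rceil$ and $p=\lfloor Q/d\rfloor$ in (b) gives the lower bound $\Omega(Q)$. Thus Branch-and-Bound with $\epsilon$-pruning admits no universal quantum speedup in the oracle model.

These results concern query complexity, and the constants in the upper bounds are large. We leave open whether $2^{O(\sqrt{\log d})}$ can be replaced by a power of $\log d$.

## 2 Proofs of Results

Section 2.1 collects the quantum tools. Section 2.2 states the selection theorem, from which Sections 2.3–2.5 derive the upper bounds. Section 2.6 proves the selection theorem. The lower bounds are in Section 3.

### 2.1 Quantum Preliminaries

We use two known routines for locally explored trees of bounded degree and depth at most $H$. Each fails with probability at most $\delta$.

**Primitive 1 (Tree Search [Mon18, Theorems 1 and 2]).** In a tree with at most $n$ nodes, $O(\sqrt{nH}\log(1/\delta))$ queries decide whether a marked node exists. If exactly one node is marked, $O(\sqrt{nH}\log^3(2H)\log(1/\delta))$ queries find it.

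**Primitive 2 (Size Estimation [AK17, Theorem 2]).** Let the tree have any number $T$ of nodes, and let $T_0$ and $\eta\in(0,1)$ be given. With $O(\eta^{-3/2}\sqrt{T_0H}\log^2(1/\delta))$ queries, one obtains either $\hat T\le T_0$ with $|\hat T-T|\le\eta T$, or a correct report that $(1+\eta)T>T_0$.

Fix a tree of depth at most $H$. A *region* is a set $F$ of nodes with local membership, together with the records of its *entry points*, the nodes of $F$ that have no parent in $F$. Intersecting a region with a local ancestor-closed set creates no new entry points.

To apply a primitive to a nonempty region with $e$ entry points, hang its components from a balanced binary tree with $e-1$ dummy nodes. The resulting tree has fewer than $2|F|$ nodes and depth $O(H)$.

Every subroutine is stopped at its stated query bound, even if its promise is false. A node returned by Primitive 1 is checked by retracing its path from its entry point, for at most $\min(n,H)\le\sqrt{nH}$ steps. We fix the constant $r=2^{14}$.

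**Lemma 2.1.** *Let $F$ be a region, $n\ge1$ and $\gamma\ge2$. Each of the following tasks takes $\gamma^{O(1)}\sqrt{nH}\log^3(2H)$ queries, with error at most $1/\gamma$.*

*(a) Estimate $\min(|F|,n)$ within $n/\gamma$.*

*(b) Given $|F|\le n$ and a local $Y\subseteq F$ with $|Y|\ge n/\gamma$, sample uniformly from $Y$. The error here is in total variation distance.*

*(c) Given $|F|\le n$ and $n\ge2r$, cut the preorder at nodes of $F$ so as to split $F$ into at most $4r$ regions, each of size at most $n/r$.*

*Proof.* (a) Use Primitive 2 with $T_0=\lceil4n\rceil$ and $\eta=1/(10\gamma)$. A report that the tree is large implies $|F|>n$. Otherwise the additive error is at most $n/\gamma$. Subtract the dummy nodes and cap the result at $n$.

(b) Keep nodes pairwise independently with probability $q=\min(1,64\gamma^4/n)$, and let $R$ be the kept part of $Y$. By Chebyshev's inequality, $|R|$ lies in $(1\pm\frac1{4\gamma})q|Y|$ except with probability $\frac1{4\gamma}$. In that case $|R|\le m:=128\gamma^4$.

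We list $R$ by isolation, as in [VV86]. Mark its nodes pairwise independently with probability $1/(2m)$. A given node of $R$ is the only marked one with probability at least $1/(4m)$. Hence $O(m\log(m\gamma))$ independent runs of Primitive 1 list $R$, except with probability $\frac1{4\gamma}$.

Return a uniform element of $R$. The probability that neither failure occurs and a given node is returned is at most

$$\frac{q}{(1-\frac1{4\gamma})q|Y|}\le\frac{1+\frac1{2\gamma}}{|Y|}.$$

The distance from uniform is therefore at most $1/\gamma$.

(c) We use (a) and (b) with a sufficiently large parameter $\gamma^{O(1)}$. An estimate within $n/(4r)$ certifies either $|F|\le n/r$, in which case no cut is needed, or $|F|\ge n/(2r)$. In the second case take $O(r^2\log\gamma)$ samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, their distribution function in preorder is accurate within $1/(8r)$, except with probability $1/(2\gamma)$. Cut at the empirical $i/(4r)$-quantiles. Each part then has at most $n/(2r)+1\le n/r$ nodes.

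If a part begins at the cut node $u$, each of its new entry points is a child of a proper ancestor of $u$ that lies in $F$. There are at most $\min(n,H)$ such ancestors, so the entry points can be listed within the bound. ∎

We will twice use the following calculation, which underlies Chan's randomized optimization technique [Cha99]. Suppose that there are $\psi$ ranked candidates and one is chosen uniformly. Suppose also that, whichever is chosen, with probability at least $1/2$ it is eliminated together with all later candidates. The expected number of survivors is at most $\psi/2+(\psi-1)/4\le3\psi/4$. Starting from at most $4r$ candidates,

$$\Pr[\text{some candidate survives 64 rounds}]\le4r(3/4)^{64}<2^{-10}.\tag{3}$$

Also $64/\sqrt r=1/2$, so 64 recursive calls on problems $r$ times smaller give a geometric decrease in cost.

**Lemma 2.2.** *The least node of a nonempty region of size at most $n$, under any local total order, can be found with error $\delta$ using $O(\sqrt{nH}\log^3(2H)\log(1/\delta))$ queries.*

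*Proof.* Success probability $1/2$ suffices, since we can keep the best result of repeated runs. If $n<2r$, enumerate the region. Otherwise split it by Lemma 2.1(c) and perform 64 rounds. In each round, use Primitive 1 to identify the parts that contain a node smaller than the best found so far. Recurse on a uniformly chosen such part, if there is one.

Choose the errors of the split and the detection calls to total at most $1/4$. Ranking the parts by their minima, (3) gives success probability at least $1/2$ by induction. The cost satisfies

$$M(n)\le64M(n/r)+O(\sqrt{nH}\log^3(2H)),$$

which gives the bound. ∎

By ranking the nodes with a given local property first, the lemma also finds the least such node or shows that there is none.

### 2.2 Incremental Tree Search Framework

A *heap order* is a local total order in which every node precedes its descendants. Given a local heuristic, let $\prec$ be the order in which it would explore all of $\mathcal T$ if it never stopped or pruned.

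**Lemma 2.3.** *The order $\prec$ is a heap order. Moreover, suppose that a run with pruning explores $w$, that $u\prec w$, and that no node on the root path of $u$ is discarded before $w$ is explored. Then this run explores $u$ before $w$.*

*Proof.* Let $S$ be ancestor-closed. Whenever the complete run explores a node of $S$, that node is the least active node of $S$. The active nodes of $S$ are determined by the explored nodes of $S$. By induction, a complete run on $S$ alone lists $S$ in the order $\prec$.

Taking $S$ to be the union of two root paths shows that $\prec$ is local. Ancestors clearly come first. For the last claim, let $S$ be $\mathcal T$ minus the subtrees discarded before $w$ is explored. Up to $w$, the pruned run agrees with the complete run on $S$. ∎

For a heap order, adjoin a greatest element $\infty$ and write $X[y]=\{x\in X:x\preceq y\}$.

**Definition 2.4.** A value $y$ is *$k$-safe* for $X$ if $y=\infty$ or $|X[y]|\ge k$. It is a *$k$-pivot* if, in addition, $|X[y]|\le2k$.

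A pivot thus describes a set of at most $2k$ nodes that contains the first $\min(k,|X|)$ nodes of $X$. A value that is safe for $X$ is safe for every superset of $X$.

**Theorem 2.5 (Quantum Heap Selection).** *Let $S$ be a tree of depth at most a given $d$, with a heap order, and let $K$ be a power of two. A $K$-pivot for $S$ can be found with error $\delta$ using $\sqrt{Kd}\,2^{O(\sqrt{\log d})}\log(1/\delta)$ queries.*

To handle unknown $Q$ and $d$, we run *trials* indexed by powers of two $K,H$ with $H\ge2$ and $K\le2^{H+1}$. Let $\mathcal T_H$ be the tree truncated at depth $H$. A trial makes $O(1)$ calls to Theorem 2.5 and Lemma 2.2, inside $\mathcal T_H$ and with size parameter $O(K)$.

**Lemma 2.6.** *Let $Q<2^{d+1}$. Suppose that a trial whose calls succeed never gives a wrong answer, and does give an answer when $K>Q$ and $H>d$. Then a correct answer is obtained within the bound (2), with probability at least $1-\delta$.*

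*Proof.* Give trial $(K,H)$ error $\delta/(4H^2)$. There are $H+2$ trials for each $H$, so the errors sum to less than $\delta$. For a suitable constant $c$, the trial costs at most

$$t(K,H)=\sqrt{KH}\,2^{c\sqrt{\log H}}\log(1/\delta).$$

Run the trials in increasing order of the key $t(K,H)\log^2H$. For $H=2^j$, those with key at most $Z$ cost $O(Z/j^2)$ in total, by a geometric sum. So all trials with key at most $Z$ cost $O(Z)$. Take $Z$ to be the key of the trial with the least $K>Q$ and the least $H>d$. ∎

### 2.3 Universal Speedup for Heuristic Tree Search

**Proof of Theorem 1.3.** In trial $(K,H)$, find a $K$-pivot $y$ for $\mathcal T_H$ under $\prec$. Use Lemma 2.2 to find the first $v\in\mathcal T_H[y]$ that is marked or has depth $H$. If $v$ exists and has depth less than $H$, return it. If no such $v$ exists and $y=\infty$, report that nothing is marked. Otherwise give no answer.

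Suppose that $v$ is returned and $u\prec v$. Then $u$ has depth less than $H$, since otherwise its ancestor at depth $H$ would precede $v$. Hence $u\in\mathcal T_H[y]$, and $u$ is unmarked. A negative report is also correct, because in that case $\mathcal T_H=\mathcal T$.

Now let $K>Q$ and $H>d$. The first marked node, if there is one, lies in $\mathcal T_H[y]$ and precedes all nodes of depth $H$. If there is none, then $|\mathcal T|=Q<K$, so $y=\infty$, and no node has depth $H$. The trial answers in both cases, and Lemma 2.6 applies. ∎

### 2.4 Universal Speedup for Branch-and-Bound

The classical run may change its incumbent very often, so we do not follow those changes. We first obtain a lower bound on the optimum, and then search under one fixed cost threshold.

**Algorithm 1: trial $(K,H)$.**

1. Order nodes by cost, breaking ties by preorder. This is a heap order. Find a $K$-pivot $y$ for $\mathcal T_H$ in this order.
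2. Let $L$ be the minimum of $\mathrm{cost}(y)$ and the costs of those leaves of $\mathcal T_H$ that lie in $\mathcal T_H[y]$. Here $\mathrm{cost}(\infty)=+\infty$.
3. Let $S=\{v\in\mathcal T_H:\mathrm{cost}(v)\le L+\epsilon\}$. Find a $K$-pivot $z$ for $S$ in the exploration order $\prec$.
4. Search $S[z]$ for a node with a child that is a leaf of $\mathcal T$ of cost at most $L+\epsilon$. If there is one, return that leaf.

Steps 2 and 4 use Lemma 2.2.

**Proof of Theorem 1.2.** The root path of every leaf of $\mathcal T$ contains a leaf of $\mathcal T_H$. That node either lies in $\mathcal T_H[y]$ or follows $y$ in the cost order, so its cost is at least $L$. Thus $L$ is a lower bound on the optimum, and every returned leaf is $\epsilon$-optimal.

Let $K>Q$ and $H>d$, and let $U^*$ be the final classical incumbent value. Every node of cost less than $U^*-\epsilon$ is explored classically. Otherwise the first unexplored node on its root path would be active at termination or discarded, and so would cost at least $U^*-\epsilon$.

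Consequently there are fewer than $K$ nodes of cost less than $U^*-\epsilon$. All have depth less than $H$, and none is a leaf of $\mathcal T$. Neither $y$ nor a leaf of $\mathcal T_H$ can be among them, so

$$U^*\le L+\epsilon.$$

We may therefore let $w$ be the first classically explored node that has a leaf child of cost at most $L+\epsilon$. Then $w\in S$. Before $w$ is explored, the incumbent value exceeds $L+\epsilon$, so exact pruning discards no node of $S$. By Lemma 2.3, every node of $S$ that precedes $w$ is explored. Hence $|S[w]|\le Q<K$, which gives $w\in S[z]$. The trial returns a leaf, and Lemma 2.6 completes the proof. ∎

### 2.5 Universal Speedup for Branch-and-Cut

**Proof of Theorem 1.4.** Divide the classical run into at most $p+1$ epochs, each ending with a step that changes the state or halts. Let epoch $i$ have $Q_i$ steps. Suppose that we know the state and the stack at its start. The stack has at most $d+1$ nodes.

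Hang these nodes, in stack order, as left children from a path of dummy nodes. Below them, generate the tree of steps with the state held fixed. Mark each step that would change the state or halt, and treat it as a leaf. The stack at any node consists of that node, the pending siblings along its path, and the remainder of the initial stack. It is therefore determined by the node's record, and the marking is local.

The first marked node in preorder is the last step of the epoch. It has rank at most $2Q_i$, and all nodes up to it have depth $O(d)$. Find it by Theorem 1.3 with error $\delta/(2i^2)$. Its record gives the next stack and state, or the output.

The errors sum to less than $\delta$, and $\sum_i\sqrt{Q_i}\le\sqrt{(p+1)Q}$ by Cauchy–Schwarz. ∎

### 2.6 Partial Subtree Generation

We now prove Theorem 2.5.

**Outline of Proof.** We cut the tree into $B$ horizontal slabs. In each slab we double a budget until the pivot of that slab is safe for the whole tree. Doubling with a global rank test is also used for subtrees in [BDHK22]. The budgets $k_i$ sum to $O(K)$, so

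$$\sum_i\sqrt{k_id/B}=O(\sqrt{Kd}).$$

Each level of recursion on the depth thus loses only a constant factor.

The difficulty is that a slab may contain exponentially many separate trees. We first select in a random sample of them. As in Clarkson's sampling method [Cla95], only a constant number of trees then remain too large, and we treat these individually. Splitting the nodes above the slab, together with (3), keeps the recursion on the sample from losing a factor $\log K$.

#### 2.6.1 Basic Operations

Let $b=\max(b_0,\lceil\sqrt{\log d}\rceil)$ for a sufficiently large constant $b_0$. Put $B=2^b$ and $\beta=B^2$. We work with depths $H=B^h$ for $0\le h\le b$, and put $D=H/B$ when $h\ge1$. Note that $\log(2H)\le B$.

A *layered region* is a region with a level $\ell$ such that all entry points have depth at most $\ell$ and all nodes have depth at most $\ell+D\le H$. Its *stem* is the part of depth at most $\ell$, and its *crown* is the rest. The components of the crown are its *limbs*. Each limb is a tree of depth at most $D$.

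Splitting the stem by Lemma 2.1(c) splits the whole region into layered regions. Indeed, each limb lies within one preorder interval, and all new entry points lie in the stem.

An *operation at scale $k$* is a use of Lemma 2.1 with $n=O(\beta k)$ and $\gamma=\beta^4$. It costs $B^{O(1)}\sqrt{kH}$ queries. By coupling, we regard a sample as exactly uniform unless the operation errs.

Let $X$ be a whole tree, or the crown of a layered region whose stem has at most $\beta k$ nodes. An *estimate* of $|X[y]|$ means a number within $k/(10r)$ of $\min(|X[y]|,\beta k)$. Two operations provide one: count the stem together with $X[y]$, capped at $2\beta k$, then subtract the count of the stem and cap at $\beta k$. For a whole tree the stem is empty.

**Lemma 2.7.** *For such an $X$ and $k>\beta$, there is a routine $\mathrm{Finish}(X,y,k)$ using $B^{O(1)}\sqrt{kH}$ queries that behaves as follows, except with probability $1/\beta$. It returns a $k$-pivot for $X$ or FAIL. If $y$ is $2k$-safe and $|X[y]|\le\beta k$, it returns a pivot.*

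*Proof.* Take as candidates $\infty$ and the results of $\beta^2$ attempts to sample from $X[y]$. Accept a candidate $z$ if the estimate of $|X[z]|$ is at most $1.9k$ and, unless $z=\infty$, at least $1.1k$. Return an accepted candidate, or FAIL if there is none. If the estimates are correct, every accepted candidate is a pivot.

Now assume the hypothesis on $y$. If $|X|\le1.8k$, then $\infty$ is accepted. Otherwise $X[y]$ contains all elements of $X$ with rank in $[1.2k,1.8k]$. These form at least a $1/(2\beta)$ fraction of $X[y]$, and each would be accepted. The total error is $O(\beta^{-2})+e^{-\beta/2}\le1/\beta$. ∎

#### 2.6.2 Main Proof

Call a routine *reliable* if it returns a pivot with probability at least $1/2$, and returns something other than a pivot or FAIL with probability at most $1/\beta$. We construct two reliable routines, whose size parameters are powers of two:

- $\mathrm{Select}_h(S,K)$ seeks a $K$-pivot for a tree $S$ of depth at most $H=B^h$.
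- $\mathrm{Crown}_h(F,k)$ seeks a $k$-pivot for the crown $X$ of a layered region $F$ whose stem has at most $\beta k$ nodes.

Let $\sigma_h\sqrt{KB^h}$ bound the worst-case cost of $\mathrm{Select}_h$. For $h=0$ we enumerate the tree, so $\sigma_0=O(1)$.

In analysing one call, a *fault* is an error of one of its own operations or of Finish, or a direct subcall that returns neither a pivot nor FAIL. Errors deeper in the recursion are already accounted for by reliability.

**Algorithm 2: $\mathrm{Crown}_h(F,k)$.** If $k\le\beta$, enumerate the stem and explore the crown classically in heap order. Return its $k$th node, or $\infty$ if there is none. This takes $O(\beta^2)$ queries. Otherwise put $k'=k/r$, $W=2^{29}k$ and $y=\infty$, and proceed as follows.

1. Keep each limb with probability $1/(32r)$, pairwise independently, by hashing the address of its root. Let $X'$ be the union of the kept limbs.
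2. Split the stem into at most $4r$ parts of size at most $\beta k'$. With their kept limbs, these form layered regions $F_i$ with crowns $X_i$. Repeat 64 times:
   - Permanently retire every part whose estimate of $|X_i[y]|$ is at most $3k'$.
   - If any parts remain, choose one uniformly and call $\mathrm{Crown}_h(F_i,k')$. If it returns a value $z$, set $y\leftarrow\min(y,z)$.
3. Repeat at most $2^{31}$ times:
   - If the estimate of $|X[y]|$ is less than $3W$, go to step 4.
   - Let $Z_j$ be the part of $X[y]$ of depth at most $j$. Bisect over $\ell\le j\le\ell+D$, comparing estimates with $3W$, to find $j$ with $|Z_{j-1}|<4W$ and $|Z_j|>2W$.
   - Sample a node of $Z_j$ and let $Y$ be its limb. Call $\mathrm{Select}_{h-1}(Y,2k)$. If it returns a value $z$, set $y\leftarrow\min(y,z)$.
4. Return $\mathrm{Finish}(X,y,k)$.

The sampling in step 3 is an operation at scale $k$. Since the tree is binary, the stem and $Z_j$ together have at most $3(\beta k+4W)=O(\beta k)$ nodes.

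**Lemma 2.8.** *If $\mathrm{Select}_{h-1}$ is reliable, then $\mathrm{Crown}_h$ is reliable and costs at most*

$$B^{O(1)}\sqrt{kH}+O\big(\sigma_{h-1}\sqrt{kD}\big),$$

*with absolute implied constants.*

*Proof.* We use induction on $k$. The case $k\le\beta$ is exact. Otherwise, Lemma 2.7 bounds the probability of a wrong value by $1/\beta$, whatever happens in steps 1–3. There are $O(B)$ opportunities for a fault, so a fault occurs with probability $O(B/\beta)=O(1/B)$.

*The sample.* Define the nondecreasing function

$$f(y)=\sum_{\text{limbs }Y\text{ of }X}\min(|Y[y]|,16k).$$

We claim that each of the following events has probability at least $15/16$.

- (E1) Every value that is $k'$-safe for $X'$ is $2k$-safe for $X$.
- (E2) Every $y$ with $|X'[y]|<16k$ has $f(y)<W$.

For (E1), consider the first $\min(2k,|X|)$ nodes of $X$. The expected number kept is at most $k'/16$. By Markov's inequality, fewer than $k'$ are kept with probability at least $15/16$. In that case $|X'[y]|\ge k'$ forces $|X[y]|>2k$.

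For (E2), there is nothing to prove if $f(\infty)<W$. Otherwise let $y^*$ be the least node of $X$ with $f(y^*)\ge W$. The contribution of the kept limbs to $f(y^*)$ has mean $\mu\ge W/(32r)=2^{10}k$ and variance at most $16k\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $64k/\mu\le1/16$. Outside this event, $|X'[y^*]|\ge16k$. Then $|X'[y]|<16k$ implies $y\prec y^*$, and hence $f(y)<W$.

*Step 2.* Call an unretired part a *candidate* if $|X_i[y]|>2k'$. In the absence of faults, every part remaining after a retirement step is a candidate. Rank the candidates by the $(2k'+1)$st nodes of their crowns. A $k'$-pivot for the chosen part precedes that part's $(2k'+1)$st node. It therefore eliminates the chosen candidate and all later ones.

Apply (3), counting a fault as eliminating every candidate. Except with probability $2^{-10}$, either a fault occurs or step 2 ends with $|X_i[y]|\le3.1k'$ for all $i$. In the latter case,

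$$|X'[y]|\le4r\cdot3.1k'<16k.$$

In the absence of faults, $y$ is also $k'$-safe for $X'$. Under (E1) and (E2), step 3 therefore starts with $y$ being $2k$-safe for $X$ and with $f(y)<W$.

*Step 3.* In the absence of faults both properties persist, since $y$ only decreases and each new value is $2k$-safe for a limb. Call a limb *heavy* if $|Y[y]|\ge16k$. Since $f(y)<W$, there are at most $2^{25}$ heavy limbs, and the other limbs together contain fewer than $W$ nodes of $X[y]$.

As $|Z_j|>2W$, a uniform node of $Z_j$ lies in a heavy limb with probability at least $1/2$. A $2k$-pivot for that limb leaves it with at most $4k$ nodes up to $y$. So each iteration that does not exit has probability at least $1/4$ of causing a fault or permanently removing a heavy limb. The expected number of such iterations up to the first fault is at most $2^{27}$. By Markov's inequality, the probability of using all $2^{31}$ iterations without a fault or an exit is at most $1/16$.

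On exit, $|X[y]|<4W\le\beta k$, so Finish returns a pivot. The overall success probability is at least $1-3/16-2^{-10}-O(1/B)\ge1/2$.

*Query complexity.* The worst-case cost satisfies

$$G(k)\le64\,G(k/r)+B^{O(1)}\sqrt{kH}+2^{31}\sigma_{h-1}\sqrt{2kD}.$$

Since $64/\sqrt r=1/2$, the claimed bound follows. ∎

**Algorithm 3: $\mathrm{Select}_h(S,K)$, for $h\ge1$.** If $K\le\beta$, select classically. Otherwise put $y=\infty$ and proceed as follows.

1. For $i=1,\dots,B$, let $F_i$ be the part of $S[y]$ of depth at most $iD$, layered at level $(i-1)D$. For $k=K/B,\,2K/B,\,4K/B,\dots$:
   - Call $\mathrm{Crown}_h(F_i,k)$ until it returns a value $z$ rather than FAIL.
   - If $z=\infty$, or the estimate of $|S[z]|$ at scale $K$ is at least $3K$, set $y\leftarrow\min(y,z)$ and go to the next $i$. Otherwise reject this $k$.
2. Return $\mathrm{Finish}(S,y,K)$.

Charge $\sqrt k$ for each call to Crown in step 1. Abort with FAIL if the total charge would exceed $100\sqrt{BK}$.

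**Lemma 2.9.** *If $\mathrm{Select}_{h-1}$ is reliable, then so is $\mathrm{Select}_h$. We may take $\sigma_h\le C_0\sigma_{h-1}+B^{O(1)}$ for an absolute constant $C_0\ge2$.*

*Proof.* Lemma 2.7 again bounds the probability of a wrong value. Each call is charged at least $\sqrt{K/B}$, so there are at most $100B$ calls.

*Correctness.* Consider the execution before its first fault. Every accepted $z$ is $2K$-safe for $S$, and hence so is $y$.

Slab $i$ consists of the depths in $((i-1)D,iD]$. Let $n_i$ count the nodes of slab $i$ among the first $\min(4K,|S|)$ nodes of $S$. If $k$ is rejected in stage $i$, then $|S[z]|<4K$ and $S[z]$ contains at least $k$ nodes of slab $i$. Thus $k\le n_i$. Every budget tried in stage $i$ is therefore at most

$$\kappa_i:=K/B+2n_i,\qquad\text{and}\qquad\sum_i\kappa_i\le9K.$$

From the end of stage $i$ onward, $S[y]$ has at most $2\kappa_i$ nodes in slab $i$. So every stem has at most $1+18K\le BK\le\beta k$ nodes, as Crown requires. It follows that a first fault occurs with probability $O(B/\beta)$. At the end $|S[y]|\le19K\le\beta K$, as Finish requires.

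Each budget needs at most two calls in expectation. By a geometric sum and Cauchy–Schwarz, the expected charge up to the first fault is at most

$$2\sum_i4\sqrt{\kappa_i}\le24\sqrt{BK}.$$

An abort without a fault thus has probability at most $0.24$. A pivot is returned with probability at least $0.76-O(1/B)\ge1/2$.

*Query complexity.* By Lemma 2.8, the worst-case cost is at most

$$100\sqrt{BK}\left(B^{O(1)}\sqrt H+O(\sigma_{h-1}\sqrt D)\right)+B^{O(1)}\sqrt{KH}.$$

Since $BD=H$, the recurrence follows. ∎

**Proof of Theorem 2.5.** Take the least $h$ with $B^h\ge d$. Then $h\le b$ and $B^h<Bd$. Lemma 2.9 gives $\sigma_h\le C_0^hB^{O(1)}=2^{O(b)}$. One call to $\mathrm{Select}_h$ therefore costs $\sqrt{Kd}\,2^{O(\sqrt{\log d})}$ queries.

Make $O(\log(1/\delta))$ independent calls. By Hoeffding's inequality, with probability at least $1-\delta$ a strict majority of the outputs other than FAIL are pivots. The pivots form an interval of the order, so the median of these outputs is a pivot. ∎

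## 3 Lower Bounds

We use three known results.

- **Adversary bound [Amb02].** Let a function be constant on each of two sets of Boolean strings, with different values on the two sets. Suppose that every string of the first set has at least $m_0$ Hamming neighbours in the second, and every string of the second has at least $m_1$ in the first. Then the bounded-error quantum query complexity is $\Omega(\sqrt{m_0m_1})$.
- **Hybrid argument [BBBV97].** Changing an oracle on a set of inputs changes an algorithm's final state by at most $2\sum_t\sqrt{q_t}$ in norm. Here $q_t$ is the probability that measuring query $t$, under the unchanged oracle, gives an input in that set.
- **Strong direct product theorem [LR13, Theorem 1.1].** Computing $n$ independent copies of $g$ with worst-case success probability at least $(3/4)^{n/2}$ requires $\Omega(n)$ times the bounded-error quantum query complexity of $g$.

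### 3.1 Dependence on the Depth

A *group* consists of $m$ strings of $d$ bits. Its value is 1 if some string has odd parity, and 0 otherwise. Let $g_a$ be the XOR of the values of $a$ groups.

Restrict to inputs with at most one odd string per group. Compare those with $j=\lfloor a/2\rfloor$ odd strings to those with $j+1$. The neighbour counts are $(a-j)md$ and $(j+1)d$, so

$$g_a\text{ requires }\Omega(ad\sqrt m)\text{ queries.}\tag{4}$$

The *parity path* of $u\in\{0,1\}^d$ uses the names $(t,c)$, for $0\le t\le d$ and $c\in\{0,1\}$, prefixed by an identifier of the path. It starts at $(0,0)$. For $t<d$, the only child of $(t,c)$ is $(t+1,c\oplus u_{t+1})$. The name of the leaf thus records the parity of $u$. One **branch** query is simulated by two queries to the input bits.

**Proof of Theorem 1.5(a).** This is a version of the familiar star of paths (compare [AA05]). Hang $m=\lfloor Q/d\rfloor$ parity paths from a balanced binary tree. Give even leaves cost 1 and all other nodes cost 0. The name of an optimal leaf determines $g_1$, so (4) gives $\Omega(d\sqrt m)=\Omega(\sqrt{Qd})$. ∎

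### 3.2 Pruning with a Tolerance

Under $\epsilon$-pruning, the cost of an incumbent can act as a pointer: it causes everything before a chosen subtree to be discarded. We use this to make depth-first search follow a long chain of pointers in a shallow tree.

**Proof of Theorem 1.5(b).** Choose $C$ so that $n=\lceil C\log Q\rceil$ satisfies $(3/4)^{n/2}\le1/(6Q^2)$ for all $Q\ge2$. Put

$$a=\lfloor p/n\rfloor,\qquad k=an\in[p/2,p],\qquad m=\lfloor Q/(pd)\rfloor\ge1.$$

Let $x$ consist of $n$ inputs to $g_a$, and let $s^*\in\{0,1\}^n$ list their values. Number the groups of $x$ from $0$ to $k-1$. Let $e_i\in\{0,1\}^n$ be the unit vector of the copy that contains group $i$. Then $s^*$ is the XOR of the $e_i$ over the groups of value 1.

*The instance.* Put $N=(k+2)2^n$ and $\epsilon=N$. There is a block $(i,s)$ for each $0\le i\le k+1$ and $s\in\{0,1\}^n$. Reading $s$ as an integer, set

$$\lambda(i,s)=N-i2^n-s\in\{1,\dots,N\}.$$

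Hang the blocks from a balanced binary *routing tree*, with $\lambda$ decreasing from left to right. A routing node costs the least $\lambda$ below it. All internal nodes of block $(i,s)$ cost $\lambda(i,s)$.

For $i<k$, block $(i,s)$ is a balanced binary tree above the $m$ parity paths of group $i$ and, in the last position, one node with a single *default* leaf. The leaf costs are:

| Leaf | Cost |
|---|---|
| even parity | $3N$ |
| odd parity | $N+1+\lambda(i+1,s\oplus e_i)$ |
| default | $N+1+\lambda(i+1,s)$ |

For $i\in\{k,k+1\}$, the block is one node with one leaf child. That leaf costs $\lambda(i,s)$ if $s=s^*$, and $3N$ otherwise. Call these two leaves with $s=s^*$ *special*.

Costs do not decrease along paths, they are at most $3N=Q^{O(1)}$, and the depth is $O(\log N+\log m+d)=O(d)$. The optimum is $\lambda(k+1,s^*)$, and every non-special leaf exceeds it by more than $N$. So every $\epsilon$-optimal leaf is special, and its name reveals $s^*$.

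*The classical run.* Left-first search begins in block $(0,0)$. An incumbent of cost $3N$ prunes no internal node. An incumbent of cost $N+1+\lambda(i,s)$ prunes exactly the active nodes of cost greater than $\lambda(i,s)$. These include the rest of the current block and every routing subtree wholly to the left of block $(i,s)$. They include no ancestor or internal node of that block, so the search enters it next.

In block $(i,s)$ with $i<k$, the search continues until it discovers an odd leaf or the default leaf. It then moves to $(i+1,s\oplus e_i)$ or $(i+1,s)$, according to the value of group $i$. After $k$ blocks it enters $(k,s^*)$, discovers a leaf of cost at most $N=\epsilon$, and stops. It explores $O(k(md+\log N))=O(Q)$ nodes and improves its incumbent at most $k+2\le p+2$ times.

*The quantum bound.* Suppose that an algorithm succeeds on every such instance with $T$ queries. Since $\sqrt{pQd}\le Q$, we may assume $T<Q$.

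Run it with modified oracles in which the two special leaves also cost $3N$. Costs now depend only on names, so each query can be simulated by two queries to $x$. Let $q_t$ be the probability that measuring query $t$ of this run gives a special name. Let $q_{T+1}$ be the same probability for its output. The hybrid argument and Cauchy–Schwarz give

$$\sqrt{2/3}\le2\sum_{t=1}^{T+1}\sqrt{q_t},\qquad\text{hence}\qquad\frac1{T+1}\sum_{t=1}^{T+1}q_t\ge\frac1{6(T+1)^2}\ge\frac1{6Q^2}.$$

Choose $t\in\{1,\dots,T+1\}$ uniformly and measure at that point. For every $x$, this finds $s^*$ with probability at least $(3/4)^{n/2}$, using at most $2T$ queries to $x$. The strong direct product theorem and (4) yield

$$T=\Omega(nad\sqrt m)=\Omega(\sqrt{pQd}).\qquad∎$$
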